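# Rewind: Federated Learning at Oracle Speed against Both Stragglers and Adversaries

Claude

*Autonomous unpublished manuscript*

## A Problem setting

Sageflow [21] gives the server a small public dataset in order to handle stragglers and adversaries together. In experiments it comes close to an oracle that is told which devices are benign. Its convergence bound, however, keeps one error term for staleness and another for attacks, and does not say how much public data is needed.

We show that both terms can be removed at almost no cost in time. With $N$ devices, $\tilde O(N^2/\varepsilon^2)$ public samples let the server run any $T$-step first-order method on $\varepsilon$-accurate gradients in $T+\tilde O(N)$ rounds, where the oracle takes $T$. The sample size does not depend on the model dimension $d$. The data may be non-IID, the adversaries may be a majority, and the delays may be arbitrary and unknown. We also show that recognizing the end of training takes $\tilde\Theta(\sqrt d/\varepsilon^2)$ samples, a cost that arises only when stragglers and adversaries are both present.

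### A.1 Data and devices

The objective is $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$ on a set $\mathcal W\subseteq\mathbb R^d$, with $\nabla F=\mathbb E\nabla f$. The public data are $m$ independent samples from $\mathcal D$, held by the server. A benign device $k$ has a local objective $F_k$. Norms are Euclidean, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

**Assumption 1** *For all $w\in\mathcal W$, the covariance of $\nabla f(w,z)$ under $\mathcal D$ is at most $\sigma^2I$.*

**Assumption 2** *There are a set $G$ of benign devices and a probability vector $p^*$ supported on $G$ such that, for all $w\in\mathcal W$,*

$$\Big\|\nabla F(w)-\sum_{k\in G}p_k^*\nabla F_k(w)\Big\|\le\xi,\qquad \max_{k\in G}\|\nabla F_k(w)\|\le B. \tag{1}$$

We call such a set $G$ *representative*. If the public data are drawn from the pooled data of the benign devices, then these devices are representative with $\xi=0$, however different their datasets are. The server knows $\sigma$ and $B$. It does not know $G$, $p^*$ or the number of adversaries.

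### A.2 Stragglers and adversaries

The server broadcasts *queries*, which are time-stamped models. A query is *open* until the server withdraws it. A benign device works through the open queries from oldest to newest and abandons those that are withdrawn. Its *report* on a query $q$ with model $w$ is $y_k(q)=\nabla F_k(w)$. Each channel delivers messages in order.

One attacker controls all devices outside $G$ and all message delays. It knows $\mathcal D$, the local data and the protocol, and it sees every message. It does not see the server's samples or private coins.

Time is measured in asynchronous *rounds* of $G$. At the start of a round, consider for each $k\in G$ the oldest open query, if any, on which the server has no report from $k$. By the end of the round, that report has arrived or the query has been withdrawn. Rounds can have arbitrary finite lengths, and the server cannot observe them. If the devices in $G$ always respond within time $\tau$, rounds can be taken to have length $\tau$.

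### A.3 Goal

A $T$-step first-order method $\mathcal A$ computes each model $w_t\in\mathcal W$ from the gradient estimates $\hat g_1,\dots,\hat g_{t-1}$. A run of $\mathcal A$ is *$\varepsilon$-accurate* if

$$\|\hat g_t-\nabla F(w_t)\|\le\varepsilon\quad\text{for all }t=1,\dots,T.$$

An oracle that knows $G$ and $p^*$ waits for $G$ at each step and finishes in $T$ rounds. Our goal is to match it. Throughout, $0<\varepsilon\le\sigma$, $0<\delta<1/2$, and $\ell=\log\big(NT(2+B/\varepsilon)/\delta\big)$.

## B Main results

Let $J$ be the smallest integer satisfying

$$J\ge N,\qquad 2^J>\big(1+200J^2B^2/\varepsilon^2\big)^N. \tag{2}$$

Then $J=O\big(N\log(N(2+B/\varepsilon))\big)$, independently of $T$ and $d$. Put $\rho=\varepsilon/(40\sqrt J)$. The following theorem about the protocol of Section C is our main result.

**Theorem 1** *Suppose Assumptions 1 and 2 hold with $\xi\le\rho$. For every $T$-step method $\mathcal A$, Rewind uses*

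$$m=O\big(\sigma^2N^2\ell^3/\varepsilon^2\big)$$

*public samples and has the following property with probability at least $1-\delta$. After at most $T+J$ rounds, the server holds a complete $\varepsilon$-accurate run of $\mathcal A$, and this run never changes afterwards.*

The conclusion holds simultaneously for all representative sets. The server therefore keeps pace with the fastest one, and benign stragglers outside that set cost nothing.

**Corollary 1** *Under the conditions of Theorem 1, let $F$ be $L$-smooth and let $\mathcal A$ be projected gradient descent with step size $1/L$ on a closed convex set $\mathcal W$. With probability at least $1-\delta$, the following hold after $T+J$ rounds.*

*(i) If $F$ is $\mu$-strongly convex, then $\|w_{T+1}-w^*\|\le(1-\mu/L)^T\|w_1-w^*\|+\varepsilon/\mu$.*

*(ii) If $\mathcal W=\mathbb R^d$, then without convexity $\frac1T\sum_t\|\nabla F(w_t)\|^2\le 2L(F(w_1)-\inf F)/T+\varepsilon^2$.*

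*Proof.* For (i), an exact step contracts the distance to $w^*$ by $1-\mu/L$, and the gradient error adds at most $\varepsilon/L$. For (ii), sum the smoothness inequality $F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac1{2L}\|\hat g_t-\nabla F(w_t)\|^2$. ∎

If a delay bound $\tau$ is known, the server can stop at time $(T+J)\tau$. Otherwise it must decide from the data whether a missing device still matters.

**Theorem 2** *Under the conditions of Theorem 1, $O(\sigma^2\sqrt d\,\ell/\varepsilon^2)$ further public samples let the server halt within $T+J$ rounds with a $2\varepsilon$-accurate run, with probability at least $1-2\delta$. Even if every device is adversarial, the probability of halting with a run that is not $2\varepsilon$-accurate is at most $\delta$.*

For the lower bounds, take $f(w,z)=\frac12\|w-z\|^2$ on the ball of radius $\sigma$. Allow at most $rN$ adversaries, where $rN$ is an integer and $0<r<1$. Consider the instances in which $\mathcal D$ is the uniform mixture of the benign devices' distributions and Assumptions 1 and 2 hold with $\xi=0$ and $B=\sigma(1+\sqrt N)$. One $\varepsilon$-accurate gradient determines $w^*$ within $\varepsilon$, so the bounds apply to accurate runs even when $T=1$.

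**Theorem 3** *Let $\varepsilon\le\sigma\min\{r,1-r\}/6$. Suppose a protocol halts with $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$ on every such instance.*

*(a) If it does so for all finite delays, then $m\ge\sigma^2\sqrt d/(36\varepsilon^2)$.*

*(b) Even if there are no delays, $m\ge\sigma^2\min\{d,rN,(1-r)N\}/(1350\varepsilon^2)$.*

*Both bounds hold even if benign devices may disclose their entire distributions.*

Table 1 summarizes the results. In its last row, the bounds match up to logarithms whenever $d\ge N^4$.

Table 1: Public samples in units of $\sigma^2/\varepsilon^2$, for fixed $r$, equal device weights and $N\le d$. Logarithms are omitted.

| Scenario | Sufficient | Necessary |
|---|---|---|
| Only stragglers | $0$ (wait for all) | $0$ |
| Only adversaries | $N^2$ | $N$ |
| Both, server need not halt | $N^2$ | $N$ |
| Both, server must halt | $N^2+\sqrt d$ | $N+\sqrt d$ |

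## C Proposed scheme: Rewind

Like Sageflow, Rewind groups reports by the time stamp of their model. It moves ahead using the early reports in a group, and uses the late reports to audit the step it has already taken. A failed audit undoes that step and all later ones.

Set $h=\varepsilon/(2\sqrt N)$ and $K=(N+1)J$. The public data are split into $M$ *audit blocks* and $2J$ *check batches*, whose sizes are given in Lemma 1.

### C.1 State of the server

The server keeps a *chain* of queries $q_1,\dots,q_t$ with $t\le T$. It initially consists of one query for $w_1$. Every query on the chain, except possibly the last, has an *aggregate* $\hat g(q)$. Each model on the chain is computed by $\mathcal A$ from the preceding aggregates.

The server also keeps a list of *checks* $(q,v,b)$. Here $v$ is a unit vector, and $b$ estimates the derivative of $F$ along $v$ at the model of $q$. Checks are never deleted. The open queries are those on the chain and those named in a check.

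A probability vector $p\in\mathbb R^N$ is *feasible* for a query $q$ if every device in its support has reported on $q$ and on all queries named in checks, and

$$\Big|\sum_kp_k\langle y_k(q'),v\rangle-b\Big|\le2\rho\quad\text{for every check }(q',v,b). \tag{3}$$

Finding a feasible $p$ is a linear program.

### C.2 Protocol

The server handles incoming reports one at a time, running Steps 1 and 2 for each. Step 3 is run immediately whenever an audit raises an alarm.

1. **Report.** Accept the first report of device $k$ on an open query $q$ if $k$ has reported on all older open queries. Ignore other messages. Replace a report of norm above $B$ by zero. If an accepted report concerns a chain query that already has an aggregate, perform a *late audit* of that query.
2. **Aggregation.** Repeat the following while the last chain query $q$ has no aggregate and some $p$ is feasible for it. Set $\hat g(q)=\sum_kp_ky_k(q)$ and perform a *first audit* of $q$. If there is no alarm and the chain is shorter than $T$, append and broadcast the next query of $\mathcal A$.
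3. **Alarm at $q$.** If no check has been recorded since $\hat g(q)$ was set, record a check at $q$. In either case, erase $\hat g(q)$ and remove all later queries from the chain. Withdraw those that are not named in a check.

Reports from $G$ on open queries are always accepted unchanged. The server freezes if it reaches $J$ checks or $K$ alarms. We will show that this is unlikely.

### C.3 Audits and checks

Consider an audit of a query with model $w$ and aggregate $\hat g$. Let $U$ be the span of its accepted reports. In a late audit, let $U^-$ be the span before the newest report. In a first audit, let $U^-=\{0\}$.

**Audit:** Each audit block computes $\hat x$, its average gradient at $w$ minus $\hat g$. It votes for an alarm if

$$\|\Pi_U\hat x\|>\tfrac38\varepsilon\qquad\text{and}\qquad\|(\Pi_U-\Pi_{U^-})\hat x\|>\tfrac34h. \tag{4}$$

An alarm is raised if the number of votes plus fresh $\mathrm{Lap}(2\kappa)$ noise is at least a threshold $M/2+\mathrm{Lap}(\kappa)$. The threshold is redrawn after each alarm. The scale $\kappa$ is given in Lemma 1.

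The second condition in (4) is what gives oracle speed. Without it, an adversary could hold back a borderline report and release it near the end of training, undoing almost $T$ steps. With it, a late report can cause an alarm only by revealing a part of the gradient outside the span of the earlier reports. Once $G$ has reported, that part is negligible.

**Recording a check:** With an unused batch, estimate each coordinate of $\Pi_U(\nabla F(w)-\hat g)$ in an orthonormal basis of $U$ by a median of means. Call the result $c\in U$ and put $v=c/\|c\|$, or any unit vector if $c=0$. With a second unused batch, compute a median-of-means estimate $b$ of $\langle\nabla F(w),v\rangle$.

All server computations take polynomial time, given access to $\mathcal A$ and $\nabla f$.

## D Comparison with other methods

**Comparison with Sageflow [21]:** Its bound for strongly convex objectives has the floor $(\rho_1+2\mu G_{max}+2\mu\Omega_{max})/(2\eta\mu^2)$, in the notation of that paper. The three terms come from gradient deviation, staleness and attacks, and the last two depend on the trajectory. For $\xi=0$, the floor on $\|w-w^*\|$ in Corollary 1 is $\tilde O(\sigma N/(\mu\sqrt m))$, whatever the delays and attacks are.

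**Comparison with other asynchronous methods:** Zeno++ [24] and AFLGuard [8] compare each update with a gradient computed on server data, as FLTrust [4] does synchronously. The guarantee of AFLGuard assumes IID data and strong convexity. Its error is of order $\sqrt{d/m}$, which is also the rate of training on the server data alone. Rewind replaces $\sqrt d$ by $N$, or by $N+d^{1/4}$ if it must halt. Recent defenses such as [10, 19] avoid server data. In that setting, heterogeneity forces an error floor even without delays [13].

**Comparison with synchronous methods using server data:** Liu et al. [14] obtain a dimension-free rate under an adversarial majority, for IID data and at least of order $d$ benign devices. Bant [16] allows heterogeneity and keeps a corresponding floor. Fitting mixture weights to a small target sample is studied in [15, 23]. These results do not address a server that cannot tell a slow benign device from a silent adversary.

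**Comparison with verification of learning:** Halting is related to verifying a model supplied by an untrusted party [11]. The synchronous case resembles refereed learning [3], where an honest party is sure to answer. Mutreja and Shafer [17] derived an $\Omega(\sqrt d/\varepsilon^2)$ verification bound for VC classes from Paninski's construction [20]. Theorem 3(a) combines that construction with the classical argument that slow and failed processors look alike [6]. Theorem 2 uses a classical mean test [1] and the observation, also used in [18], that a finished transcript can be verified nonadaptively.

**Origin of the other tools:** Speculative execution with rollback goes back to Jefferson [12]. The determinant argument in Lemma 2 is the linear eluder bound [22]. The audit uses a reusable holdout [5] applied to blocks, in the manner of [9]. To our knowledge, the rule (4), the bound on alarms in Lemma 3, and the resulting guarantee of Theorem 1 are new.

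## E Proof of Theorem 1

### E.1 Additional notation and cited facts

We condition on the attacker's coins. For an audit, define

$$x=\nabla F(w)-\hat g,\qquad e=\|\Pi_Ux\|,\qquad s=\|(\Pi_U-\Pi_{U^-})x\|.$$

An audit is *correct* if it obeys these two rules:

- It raises an alarm if $e\ge\varepsilon/2$ and $s\ge h$.
- It raises no alarm if $e\le\varepsilon/4$ or $s\le h/2$.

At most $T$ aggregates are set between consecutive alarms, and each aggregate is audited at most $N$ times. Hence every execution has at most $H=(K+1)TN$ audits, and $\log(H/\delta)=O(\ell)$.

We use three known facts.

**(F1) Sparse vector** [7, Theorem 3.25]. Let $\kappa=\sqrt{32K\ln(1/\beta)}/\alpha$. The noisy threshold rule of Section C.3, applied to adaptively chosen counting queries and stopped after $K$ alarms, is $(\alpha,\beta)$-differentially private.

**(F2) Generalization** [2, Theorem 7.2]. There are absolute constants $\alpha\in(0,1)$ and $C_0\ge1$ with the following property. Let $\beta\le1/C_0$. If an $(\alpha,\beta)$-differentially private algorithm receives $M\ge C_0\log(1/\beta)$ IID records and outputs a $\{0,1\}$-valued function, then the empirical and population means of that function differ by at most $0.1$, except with probability $C_0\beta$.

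**(F3) Median of means.** A mean with variance at most $\sigma^2$ can be estimated within $\rho$, except with probability $\delta'\le 1/2$, from $O(\sigma^2\log(1/\delta')/\rho^2)$ samples.

### E.2 Key lemmas and proofs

**Lemma 1** *Let $\beta=\delta/(3C_0H)$, and take $\alpha$ from (F2) and $\kappa$ from (F1). Use*

$$M=\big\lceil20\kappa\ln(6H/\delta)+C_0\log(1/\beta)\big\rceil$$

*audit blocks of size $n_0=\lceil1280N\sigma^2/\varepsilon^2\rceil$, and check batches of size $\lceil C\sigma^2\ell/\rho^2\rceil$ for a large absolute constant $C$. With probability at least $1-\delta$, every audit is correct and every median-of-means estimate is within $\rho$ of its target.*

*Proof of Lemma 1.* First fix $(w,\hat g,U,U^-)$ and draw an independent block. Since $\dim U\le N$, Assumption 1 and Markov's inequality give

$$\Pr\big[\|\Pi_U(\hat x-x)\|\ge\varepsilon/8\big]\le\frac{64N\sigma^2}{n_0\varepsilon^2}\le0.05.$$

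In a late audit, $\Pi_U-\Pi_{U^-}$ has rank at most one, so

$$\Pr\big[\|(\Pi_U-\Pi_{U^-})(\hat x-x)\|\ge h/4\big]\le\frac{16\sigma^2}{n_0h^2}\le0.05.$$

In a first audit, $s=e$ and $h\le\varepsilon/2$, so both (4) and the two rules reduce to their conditions on $\Pi_U$. In either case, an independent block votes as the rules require with probability at least $0.9$.

Now treat the audit blocks as $M$ IID records and condition on the check batches. The execution accesses these records only through the mechanism in (F1). The voting function of the $i$-th audit is therefore the output of an $(\alpha,\beta)$-differentially private algorithm; take it to be zero if there is no $i$-th audit. By (F2) and a union bound, except with probability $\delta/3$, at least $0.8M$ blocks vote as required in every audit to which a rule applies.

At most $2H$ Laplace variables are drawn. Each has magnitude at least $0.1M$ with probability at most $\exp(-M/(20\kappa))\le\delta/(6H)$. Thus, except with a further probability $\delta/3$, the noise overturns no required decision.

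Finally, each check batch is independent of everything that happened before its use. There are at most $J(N+1)$ estimates, so by (F3) all are accurate except with probability $\delta/3$. ∎

From now on we work on the event of Lemma 1, which does not refer to $G$. All remaining arguments are deterministic. By (1) and $\xi\le\rho$, every check $(q,v,b)$ at a model $w$ satisfies

$$\Big|\sum_{k\in G}p_k^*\langle\nabla F_k(w),v\rangle-b\Big|\le\xi+\rho\le2\rho. \tag{5}$$

**Lemma 2** *Fewer than $J$ checks are recorded.*

*Proof of Lemma 2.* Suppose checks $(q^j,v_j,b_j)$ are recorded for $j=1,\dots,J$. Let $p^j$ be the weights of the aggregate whose alarm produced check $j$, and put $u_j=p^*-p^j$. Then $\|u_j\|^2\le2$.

Define $a_j\in[-B,B]^N$ as follows. For $k\in G$, its $k$-th entry is $\langle\nabla F_k(w),v_j\rangle$, where $w$ is the model of $q^j$. For $k\notin G$, the entry is $\langle y_k(q^j),v_j\rangle$ if that report is ever accepted, and zero otherwise.

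By Step 3, checks $1,\dots,j-1$ all existed when $p^j$ was chosen. Feasibility and (5) give

$$|\langle a_i,u_j\rangle|\le4\rho\quad\text{for }i<j. \tag{6}$$

At the alarm that produced check $j$, correctness gives $e>\varepsilon/4$. The estimate $c$ satisfies $\|c-\Pi_Ux\|\le\sqrt N\rho\le\varepsilon/40$. Hence

$$\langle a_j,u_j\rangle\overset{(a)}{\ge}\langle x,v_j\rangle-\xi\overset{(b)}{\ge}\|c\|-\frac{\varepsilon}{40}-\xi\ge e-\frac{\varepsilon}{20}-\xi\ge\frac{\varepsilon}{10}, \tag{7}$$

where (a) uses (1), and (b) uses $v_j=c/\|c\|\in U$.

Let $V_j=8\rho^2I+\sum_{i<j}a_ia_i^\top$. By (6),

$$u_j^\top V_ju_j\le16\rho^2j\le\varepsilon^2/100.$$

Together with (7) and the Cauchy–Schwarz inequality, this gives $a_j^\top V_j^{-1}a_j\ge1$. Therefore $\det V_{j+1}\ge2\det V_j$, and

$$2^J(8\rho^2)^N\le\det V_{J+1}\le\Big(\frac{\operatorname{tr}V_{J+1}}N\Big)^N\le(8\rho^2+JB^2)^N.$$

Since $8\rho^2=\varepsilon^2/(200J)$, this contradicts (2). ∎

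**Lemma 3** *Fewer than $K$ alarms are raised. In particular, the server never freezes.*

*Proof of Lemma 3.* Call an aggregate *outdated* if a check has been recorded since it was set. An alarm at an aggregate that is not outdated records a check, so there are at most $J-1$ such alarms.

Consider a period that starts just after a check and lasts until the next check, or forever if there is none. Suppose an alarm occurs in this period at a query $q$ with an outdated aggregate. It comes from a late audit, triggered by the report of some device $k$.

After this alarm, all aggregates left on the chain belong to queries older than $q$. By Step 1, device $k$ has already reported on all of them. Aggregates set later in the same period are not outdated. So $k$ triggers no further alarm at an outdated aggregate in this period.

Each period therefore has at most $N$ such alarms, and there are none before the first check. The total is at most $(N+1)(J-1)<K$. ∎

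**Lemma 4** *Suppose that, after the server has finished handling a report, a chain query $q$ has an aggregate and all of $G$ has reported on $q$. Then this aggregate is within $\varepsilon$ of the true gradient, and no later audit of it raises an alarm.*

*Proof of Lemma 4.* Let $U_1\subseteq\dots\subseteq U_n$, with $n\le N$, be the spans in the audits of this aggregate so far. Let $e_i,s_i$ be the corresponding quantities, and put $e_0=0$. The space $U_n$ contains $\hat g(q)$ and all reports of $G$. By (1),

$$\|x-\Pi_{U_n}x\|\le\xi. \tag{8}$$

In any later audit, $U^-\supseteq U_n$. Thus $s\le\xi\le h/2$, and no alarm is raised.

For accuracy, note that $e_i^2=e_{i-1}^2+s_i^2$ because the spans are nested. Let $i_0$ be the last index with $e_{i_0}<\varepsilon/2$. No audit of this aggregate raised an alarm, so $s_i<h$ for every $i>i_0$. Hence

$$\|x\|^2\overset{(a)}{\le}e_n^2+\xi^2\le\frac{\varepsilon^2}4+Nh^2+\xi^2\overset{(b)}{\le}\varepsilon^2,$$

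where (a) is (8), and (b) uses $Nh^2=\varepsilon^2/4$ and $\xi\le\varepsilon/40$. ∎

### E.3 Proof of Theorem 1

At the start of a round, define the *frontier* to be the oldest open query on which some device of $G$ has not reported, if there is one.

We first show that a frontier $q$ is never withdrawn. This is immediate if $q$ is named in a check. Otherwise $q$ is on the chain, and it can be removed only by an alarm at an older chain query. All of these have aggregates and have been answered by all of $G$. By Lemma 4, none of them can be the first to raise an alarm.

For each device of $G$ that has not answered $q$, the query $q$ is its oldest unanswered open query. So all of $G$ has reported on $q$ by the end of the round, and different rounds have different frontiers.

A query that is never withdrawn is either named in a check or stays on the chain forever. By Lemma 2 there are at most $T+J-1$ such queries. Hence one of the first $T+J$ rounds starts without a frontier.

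At that moment, $G$ has reported on every open query. By (5), $p^*$ is feasible for the last chain query. The server has not frozen, so Step 2 has given that query an aggregate. The chain must then have length $T$, since otherwise another query would have been appended. By Lemma 4, the run is $\varepsilon$-accurate and no further alarm occurs.

It remains to count samples. We have $J=O(N\ell)$ and $K=O(N^2\ell)$, so $\kappa=O(N\ell)$ and $M=O(N\ell^2)$. Therefore

$$m=Mn_0+2J\cdot O(\sigma^2J\ell/\varepsilon^2)=O(\sigma^2N^2\ell^3/\varepsilon^2).\qquad∎$$

## F Proof of Theorem 2

### F.1 Key lemma and proof

**Lemma 5** *Fix $w$, $\hat g$ and $\delta'\le1/2$, and let $x=\nabla F(w)-\hat g$. There is a test using $O(\sigma^2\sqrt d\log(1/\delta')/\varepsilon^2)$ samples that, except with probability $\delta'$, accepts if $\|x\|\le\varepsilon$ and rejects if $\|x\|>2\varepsilon$.*

*Proof of Lemma 5.* Compute $\hat x_1,\hat x_2$ as in Section C.3 from two independent blocks of size $n_1=\lceil100\sigma^2\sqrt d/\varepsilon^2\rceil$. They have mean $x$ and a common covariance $\Gamma\preceq(\sigma^2/n_1)I$. The statistic $Z=\langle\hat x_1,\hat x_2\rangle$ has mean $\|x\|^2$ and

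$$\operatorname{Var}Z=2x^\top\Gamma x+\operatorname{tr}\Gamma^2\le0.02\,\varepsilon^2\|x\|^2+10^{-4}\varepsilon^4.$$

Accept when $Z\le2\varepsilon^2$. An error requires a deviation of at least $\varepsilon^2$ if $\|x\|\le\varepsilon$, and at least $\|x\|^2/2$ if $\|x\|>2\varepsilon$. By Chebyshev's inequality, either has probability below $0.03$. Take the majority of $O(\log(1/\delta'))$ independent repetitions. ∎

### F.2 Proof of Theorem 2

Set aside one sample for Lemma 5 with $\delta'=\delta/H$. Use it to test every aggregate when that aggregate is set. Halt when the chain has $T$ aggregates and all were accepted. The test results are used for nothing else.

Consider the execution with halting disabled. It is independent of the test sample, and it sets at most $H$ aggregates whether or not Assumption 2 holds. By a union bound, except with probability $\delta$, the test behaves as in Lemma 5 on all of them.

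The real execution is a prefix of this one. So any run with which the server halts is $2\varepsilon$-accurate. On the event of Theorem 1, the chain is complete and $\varepsilon$-accurate within $T+J$ rounds. All its aggregates are then accepted, so the server has halted by that time. ∎

## G Proof of Theorem 3

By scaling, take $\sigma=1$, and put $\gamma=3\varepsilon$. Let $\mathbf e_j$ be the coordinate vectors. For $n\le d$, $\omega\in\{\pm1\}^n$ and $\theta\in[0,1]$, let $\mathcal D_{\omega,\theta}$ be the law of $z=\sqrt n\,Y\mathbf e_j$. Here $j$ is uniform on $\{1,\dots,n\}$, and $Y\in\{\pm1\}$ has conditional mean $\theta\omega_j$. This law has second moment at most $I$ and mean $\theta\omega/\sqrt n$. Write $\mathcal D_0$ for the case $\theta=0$.

### G.1 Scenario with both stragglers and adversaries

Take $n=d$ and fix a set $S$ of $rN$ devices. All other devices are benign, hold $\mathcal D_0$, and respond promptly.

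In the first instance, the devices in $S$ are adversarial and silent. Then $\mathcal D=\mathcal D_0$ and $w^*=0$. So there is a finite time $t_0$ such that the event

$$E=\{\text{the server halts by }t_0\text{ with }\|\hat w\|\le\varepsilon\}$$

has probability at least $0.65$.

In the second instance, $\omega$ is uniformly random. The devices in $S$ are benign, hold $\mathcal D_{\omega,\gamma/r}$, and are delayed beyond $t_0$. Then $\mathcal D=\mathcal D_{\omega,\gamma}$ and $\|w^*\|=3\varepsilon$, so $E$ is a failure.

Until $t_0$, the two instances differ for the server only through its public sample. With $\omega'$ an independent copy of $\omega$,

$$1+\chi^2\big(\mathbb E_\omega\mathcal D_{\omega,\gamma}^m\,\big\|\,\mathcal D_0^m\big)=\mathbb E\Big(1+\frac{\gamma^2\langle\omega,\omega'\rangle}d\Big)^m\le\mathbb E\exp\Big(\frac{m\gamma^2\langle\omega,\omega'\rangle}d\Big)\le\exp\Big(\frac{m^2\gamma^4}{2d}\Big).$$

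If $m\le\sqrt d/(4\gamma^2)$, the total variation distance is at most $\frac12\sqrt{\exp(1/32)-1}<0.1$. Then $E$ has probability at least $0.55$ for some $\omega$, a contradiction. This proves (a).

When $r\ge1/2$, the bound also holds for identically distributed benign devices. In the second instance, give $\mathcal D_{\omega,\gamma}$ to $S$ and declare the other devices adversarial.

### G.2 Scenario with only adversaries

Put $R=\min\{rN,(1-r)N\}$, $n=\min\{d,R\}$ and $g=\lfloor R/n\rfloor$. Then $R/2\le ng\le R$. Put $\theta=\gamma(N-ng)/(ng)$, which is at most $1$ because $\gamma\le R/(2N)$.

Form $2n$ groups of $g$ devices, indexed by $(j,\pm)$. Group $(j,\pm)$ holds the law of $\sqrt n\,Y\mathbf e_j$ with $\mathbb EY=\pm\theta$. The remaining devices hold $\mathcal D_0$.

Draw $\omega$ uniformly and declare the groups $(j,-\omega_j)$ adversarial. They follow the protocol on the data they hold, so the behavior of the devices does not depend on $\omega$. The benign mixture is $\mathcal D_{\omega,\gamma}$, and $w^*=\gamma\omega/\sqrt n$.

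Suppose $m\le n/(150\gamma^2)$. Flipping one coordinate of $\omega$ changes the law of the public sample by a KL divergence of

$$\frac mn\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3m\gamma^2}n\le0.02.$$

By Pinsker's inequality, any estimate of $\omega_j$ is wrong with probability at least $0.45$.

Let $\phi$ be the fraction of $j\le n$ with $\operatorname{sign}\hat w_j\ne\omega_j$, counting all as wrong if there is no output. Then $\mathbb E\phi\ge0.45$, so

$$\Pr[\phi>1/9]\ge\frac{0.45-1/9}{8/9}>\frac13.$$

Since $\|\hat w-w^*\|^2\ge\gamma^2\phi=9\varepsilon^2\phi$, the protocol fails with probability above $1/3$ for some $\omega$. This proves (b). ∎

## H Additional discussions on the dependence on $N$ and $T$

**Short runs:** For small $T$, a simpler protocol attains both lower bounds. Use two fresh batches at each step. Whenever a report on the current query arrives, use the first batch to estimate each coordinate of the gradient in the current span within $\varepsilon/(2\sqrt N)$. Apply Lemma 5 to the result with the second batch, and move on at the first acceptance.

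The server is silent during a step, so a union bound over at most $N$ arrivals suffices. Once $G$ has reported, the error is at most $\varepsilon/2+\xi\le\varepsilon$. This gives a $2\varepsilon$-accurate run in $T$ rounds from $O(\sigma^2T(N+\sqrt d)\ell/\varepsilon^2)$ samples.

For strongly convex problems with $\mu$ and $L$ of order one, $T$ is logarithmic. With fixed $r$ and $N\le d$, the public data needed to halt on such problems is therefore $\tilde\Theta(\sigma^2(N+\sqrt d)/\varepsilon^2)$. For ill-conditioned or nonconvex problems $T$ is large, and Rewind removes the factor $T$.

**Need for rollback:** Theorem 3(a) applies to a single gradient. Any protocol that commits irrevocably to accurate gradients under unknown delays therefore needs $\Omega(\sigma^2\sqrt d/\varepsilon^2)$ samples. The dimension-free bound of Theorem 1 depends on steps being revocable.

**What remains open:** For long runs, the dimension-free term lies between $N$ and $N^2$, and we do not know the right exponent. We also do not know whether the $J$ extra rounds are necessary. The analysis requires a representative set with mismatch $\xi\le\varepsilon/(40\sqrt J)$ and a server sample hidden from the attacker. It treats gradient reports, and does not cover the multi-step local SGD updates used in [21].
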